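# Consumer-Owned Storage under Hourly Pricing: How Much of the Centralized Gain Can a Utility Recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retail utility that owns a fleet of batteries collects its wholesale arbitrage value. We ask how much of that value the utility can collect when consumers own the batteries and its only instrument is one posted hourly price. The setting is the Stackelberg model of Jia and Tong with positive, exogenous wholesale prices. The batteries have common efficiencies, common constant cycling costs, and no self-discharge. Their capacities and power limits are arbitrary.

For tariffs that respect a price floor and preserve the order of the wholesale prices, we determine exactly the fraction that can be guaranteed over all horizons, prices, and fleets. It is attained by a randomly shifted staircase tariff that uses no information about battery sizes. Without conversion losses, the fraction is $1/(2-\eta)$, where $\eta$ is the utility's weight on consumer surplus. Unrestricted tariffs recover the whole value of identical batteries. With different power limits, no conversion losses, and $\eta=0$, they cannot guarantee more than $2/3$. Finally, if a fleet with positive wholesale value is scaled up, any loss that it causes the utility turns into a gain beyond an explicit size.

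## I. Introduction

A growing share of the storage in distribution systems belongs to households. The utility does not dispatch these batteries. It posts a price for each hour, and each battery serves its owner.

Such a price has two conflicting tasks. Its spreads must be wide enough to pay for losses and wear, or the batteries stay idle. Yet any spread beyond that break-even level is a payment to the owners. Passing the wholesale price through gives efficient operation and leaves the utility nothing.

### A. Ownership and the Recovery Question

Jia and Tong [1] compared the two forms of ownership. Utility-owned storage raises retail profit by its wholesale arbitrage value. For consumer-owned storage, their Theorem 4 states that the Pareto front of consumer surplus (CS) and retail profit (RP) lies inside the centralized front. It also states that, under a condition on demand, a sufficiently small amount of storage lowers the maximized profit.

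These statements give the sign of the difference between the two models but not its size. Can the hourly price always recover a fixed fraction of the centralized gain, whatever the sizes of the batteries? If so, which fraction, and by which tariff?

### B. Related work

*1) Retail pricing with storage:* The closest work is [1]. Zhao et al. [2] bound the social cost of peak and off-peak pricing when consumers invest in storage. Mehrabi, Karaduman, and Wager [3] compare prices with direct control in terms of grid cost. Hirth [4] notes that a posted price may leave batteries indifferent between schedules. We know of no earlier constant-factor guarantee for the retailer's own share of the value of a multi-period fleet.

*2) Market power and storable goods:* When the battery itself has market power and prices respond linearly, the worst-case welfare ratio is $4/3$ [5], [6]. Here the batteries take prices and the retailer sets them. Monopoly pricing for consumers who stockpile is studied in [7], [8], and with time-varying costs in [9]. Our problem differs in that owners resell and have different capacity and power limits.

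*3) Methods:* Valuing storage through baskets of spread options is standard for natural gas [10]. Level crossings and price orderings enter storage valuation in [11], [12]. Lemma 1 is an exact version of these ideas and rests on the complementarity of arcs in network flows [13]. Rounding with a common random threshold is standard in discrete convex analysis [14]. The factor $1/4$ in Theorem 3 comes from the usual random directed cut, a device also used in item pricing [15].

### C. Summary of results and notations

All theorems assume the common battery technology of Section II. Theorem 1 shows that, for the payoff from storage, price levels may be taken exactly one break-even spread apart. Theorem 2, the main result, gives the exact guarantee for order-preserving tariffs. Theorem 3 bounds the guarantee for unrestricted tariffs and determines it in a low-efficiency regime. Theorem 4 draws the consequences for total profit and the Pareto front.

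We write $a^+=\max\{a,0\}$ and $\|v\|_G^2=v^{\mathsf T}Gv$, and $\mathbb 1[\cdot]$ is an indicator. An inequality between a vector and a scalar holds in every coordinate.

## II. System Model

### A. Hourly Pricing and Demand Response

There are $N$ hours. The utility posts a positive tariff $\pi$ and takes the expected wholesale price $\lambda$ as given. We assume $\lambda\ge\ell$ for a constant $\ell>0$.

Expected demand is $b-G\pi$, with $G$ positive definite. The utility maximizes RP plus $\eta$ times CS, where $\eta\in[0,1]$. By [1, Sec. III], its payoff without storage is

$$
\mathsf{sw}_\eta(\pi)=V_0-\Big(1-\frac\eta2\Big)\|\pi-\pi^*\|_G^2,\qquad
\pi^*=\frac{\lambda+(1-\eta)\tilde\pi}{2-\eta}, \tag{1}
$$

where $\tilde\pi=G^{-1}b$ and $V_0$ is a constant.

### B. Storage and Arbitrage

A battery chooses charging $r_t^+\in[0,r^{\rm u}]$ and discharging $r_t^-\in[0,r^{\rm d}]$ subject to

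$$
B_t=B_{t-1}+\tau r_t^+-r_t^-/\rho,\qquad 0\le B_t\le C,\qquad B_N=B_0 .
$$

Its cycling cost is $\sum_t(\psi_+r_t^++\psi_-r_t^-)$, and net metering applies. This is the model of [1] with no self-discharge and with constant cycling costs.

A *fleet* is a finite set of batteries with the same *technology* $\tau,\rho\in(0,1]$, $\psi_\pm\ge0$. The parameters $C,B_0,r^{\rm u},r^{\rm d}$ may differ between batteries. Define the *break-even map*

$$
T(p)=qp+c,\qquad q=\frac1{\tau\rho},\qquad c=q\psi_++\psi_- .
$$

We exclude the ideal battery, $(q,c)=(1,0)$. Then $T(p)-p$ is positive and nondecreasing for $p>0$.

Put $z_t=\tau\rho r_t^+$ and $y_t=r_t^-$, with limits $u=\tau\rho r^{\rm u}$ and $d=r^{\rm d}$. Since $\sum z_t=\sum y_t$, a schedule $x=(z,y)$ earns

$$
A(p;x)=\sum_t\big(p_ty_t-T(p_t)z_t\big)
$$

at prices $p$. For a fleet, we sum over the batteries. The arbitrage value is $Q(p)=\max_xA(p;x)\ge0$.

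## III. The Stackelberg Game and the Structure of Its Solution

Under centralized ownership, the optimal payoff is $V_{\rm cs}=V_0+Q(\lambda)$ [1].

Under decentralized ownership, consumers choose a maximizer $x$ of $A(\pi;\cdot)$ and gain $Q(\pi)$. The utility's margin on their trades is $A(\lambda;x)-A(\pi;x)$. Let $W(\pi)$ be the largest value of $A(\lambda;x)$ among these best responses. The utility's *payoff from storage* and its optimal total payoff are

$$
J(\pi)=W(\pi)-(1-\eta)Q(\pi),\qquad
V_{\rm ds}=\sup_{\pi>0}\{\mathsf{sw}_\eta(\pi)+J(\pi)\}. \tag{2}
$$

Clearly $J(\pi)\le Q(\lambda)$.

Definition (2) resolves ties in the utility's favor, but this convention is harmless. Let $\pi^\epsilon=(1-\epsilon)\pi+\epsilon\lambda$ with $\epsilon\in(0,1]$, and let $x$ be any best response to $\pi^\epsilon$. Since $A$ is affine in the price,

$$
(1-\epsilon)Q(\pi)+\epsilon A(\lambda;x)\ \ge\ Q(\pi^\epsilon)\ \ge\ (1-\epsilon)Q(\pi)+\epsilon W(\pi). \tag{3}
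$$

Thus $A(\lambda;x)\ge W(\pi)$. An arbitrarily small move toward $\lambda$ therefore secures $J(\pi)$ up to an arbitrarily small error, however ties are broken. For small $\epsilon$, the second inequality in (3) is an equality, because $Q$ is a maximum over finitely many vertices.

The next lemma removes the capacity and power constraints from the analysis.

**Lemma 1 (Spread Decomposition).** *Fix a fleet and a ranking $t_1,\dots,t_N$ of the hours. There are weights $\nu_{ij}\ge0$ such that, whenever $0<p_{t_1}\le\dots\le p_{t_N}$,*

$$
Q(p)=\sum_{i<j}\nu_{ij}\big(p_{t_j}-T(p_{t_i})\big)^+ . \tag{4}
$$

*Proof:* It suffices to treat one battery. Its schedules are the flows in the following network. A source feeds each hour with capacity $u$, and each hour feeds a sink with capacity $d$. The arcs $t\to t+1$ and $t+1\to t$ have capacities $\rho(C-B_0)$ and $\rho B_0$.

Let $F(L,H)$ be the maximum flow when charging is allowed only in the hours $L$ and discharging only in the hours $H$. By the max-flow min-cut theorem,

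$$
F(L,H)=\min_S\big\{u|L\setminus S|+d|H\cap S|+\operatorname{cap}(S)\big\}, \tag{5}
$$

where $\operatorname{cap}(S)$ is the capacity from the set of hours $S$ to the other hours. Put $L_v=\{t:T(p_t)<v\}$ and $H_v=\{t:p_t>v\}$. We claim that

$$
Q(p)=\int F(L_v,H_v)\,dv. \tag{6}
$$

Decompose an optimal flow into paths. A unit that enters at hour $s$ and leaves at hour $t$ earns at most $\int\mathbb 1[T(p_s)<v<p_t]\,dv$. For each $v$, the paths counted by this indicator carry at most $F(L_v,H_v)$. This proves "$\le$".

For the converse, linear programming duality gives a vector $w$ with

$$
Q(p)=\sum_t\big[u(w_t-T(p_t))^++d(p_t-w_t)^+\big]+\sum_{s\to t}\operatorname{cap}(s\to t)(w_t-w_s)^+,
$$

where the last sum runs over arcs between hours. The right side is the integral over $v$ of the expression in braces in (5), evaluated at $L_v$, $H_v$, and $S=\{t:w_t\le v\}$. This proves "$\ge$".

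Next, for $L'\subseteq L$ and $H'\subseteq H$,

$$
F(L,H)+F(L',H')\ge F(L',H)+F(L,H'). \tag{7}
$$

Indeed, let $S$ and $S'$ attain the two minima on the left. Use $S\cap S'$ for $(L',H)$ and $S\cup S'$ for $(L,H')$. Hour by hour, the total of the $u$ and $d$ terms does not increase, and $\operatorname{cap}$ is submodular.

For $0\le i<j\le N+1$, let $f(i,j)=F(\{t_1,\dots,t_i\},\{t_j,\dots,t_N\})$. For $1\le i<j\le N$, define

$$
\nu_{ij}=f(i,j)-f(i-1,j)-f(i,j+1)+f(i-1,j+1).
$$

These weights are nonnegative by (7), and telescoping gives

$$
f(i,j)=\sum_{i'\le i,\ j'\ge j}\nu_{i'j'}. \tag{8}
$$

The sets $L_v$ and $H_v$ are disjoint initial and final segments of the ranking. Hence $F(L_v,H_v)=\sum_{i<j}\nu_{ij}\mathbb 1[T(p_{t_i})<v<p_{t_j}]$, and (6) gives (4). ∎

Conversion losses are billed at the retail price, so the level of the tariff matters. We fix a *floor* $p_0>0$, which the utility may choose to suit the rest of its demand, and consider tariffs $\pi\ge p_0$. Put

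$$
\sigma=T(\ell)-\ell,\qquad \sigma_0=T(p_0)-p_0,\qquad \Phi(h)=\int_0^hq^{\lfloor v\rfloor}dv .
$$

The function $\Phi$ is increasing, convex, and linear between integers, and $\Phi(h+1)=1+q\Phi(h)$. Therefore, for $a>0$, $h\ge0$, and $U$ uniform on $[0,1)$,

$$
T\big(a+(T(a)-a)\Phi(h)\big)=a+(T(a)-a)\Phi(h+1),\qquad
\mathbb E\,\Phi(\lfloor h+U\rfloor)=\Phi(h). \tag{9}
$$

In particular, the iterates of $T$ satisfy $T^j(p_0)=p_0+\sigma_0\Phi(j)$.

**Theorem 1 (Break-Even Price Levels).** *For every tariff $\pi\ge p_0$, there is a tariff $\pi'$ with entries in $\{p_0,T(p_0),T^2(p_0),\dots\}$ such that $J(\pi')\ge J(\pi)$.*

*Proof:* Write $\pi_t=p_0+\sigma_0\Phi(h_t)$ and let $\pi'_t=p_0+\sigma_0\Phi(\lfloor h_t+U\rfloor)$. Then $\mathbb E\pi'=\pi$, and any ranking that sorts $\pi$ also sorts $\pi'$. By (9), each difference $\pi_t-T(\pi_s)$ keeps its weak sign under the rounding. Hence (4) gives $\mathbb EQ(\pi')=Q(\pi)$.

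Let $x$ attain $W(\pi)$. The nonnegative variable $Q(\pi')-A(\pi';x)$ has mean zero, so $x$ is almost surely a best response to $\pi'$. Thus $\mathbb EJ(\pi')\ge J(\pi)$, and some realization has the required property. ∎

## IV. Recovering the Value of Storage

A tariff is *order-preserving* if $\lambda_s<\lambda_t$ implies $\pi_s\le\pi_t$. This class contains every nondecreasing index of the wholesale price. For fixed technology, $\eta$, $\ell$, and $p_0$, define

$$
\Gamma=\inf\ \sup_{\pi\ge p_0}\frac{J(\pi)}{Q(\lambda)} .
$$

The infimum runs over all $N$, all $\lambda\ge\ell$, and all fleets with $Q(\lambda)>0$. Define $\Gamma_{\rm op}$ in the same way, using only order-preserving tariffs.

### A. General characteristics and intuitions

Take $\tau\rho=1$ and $\eta=0$. By Lemma 1, a fleet facing an order-preserving tariff acts as a collection of two-hour trades, each with cycling cost $c$. A tariff that passes on half of every wholesale spread, as (1) does, shuts out all trades with spreads between $c$ and $2c$. These may carry the entire value of the fleet.

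Now let the retail price instead jump by $c$ each time the wholesale price rises by $2c$, starting from a random position. A profitable narrow spread contains a jump with probability at least one half. The owner then just breaks even, and the utility keeps the whole value. A wide spread is always traded, and the utility keeps at least half of its value on average. More frequent jumps help on narrow spreads and hurt on wide ones. Theorem 2 finds the best balance.

### B. Analysis of Order-Preserving Tariffs

Define

$$
k=(1-\eta)\frac{\sigma_0}{\sigma},\qquad \Psi=(\Phi-1)^+,\qquad
R(\theta)=\sup_{m=2,3,\dots}\frac{\Psi(\theta m)}{\Psi(m)} .
$$

On $[0,1]$, the function $R$ is nondecreasing, convex, and lower semicontinuous, hence continuous. It has $R(0)=0$ and $R(1)=1$, so $R(\theta)\le\theta$. Equality holds if $q=1$. Let $\gamma\in(0,1]$ be the unique solution of

$$
\gamma+kR(\gamma)=1. \tag{10}
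$$

Write $\lambda_t=\ell+\sigma\Phi(h_t)$ and call $h_t$ the *height* of hour $t$. The *staircase tariff* is

$$
\pi^U_t=T^{\lfloor\gamma h_t+U\rfloor}(p_0). \tag{11}
$$

It is order-preserving, has at most $N+1$ realizations, and depends on the fleet only through its technology.

**Lemma 2.** *For $\theta\in[0,1]$, $h\ge0$, and $h'\ge h+1$,*

$$
\Phi(\theta h')-\Phi(\theta h+1)\le R(\theta)\big(\Phi(h')-\Phi(h+1)\big).
$$

*Proof:* Subtract an integer $j\in[0,h]$ from both $h$ and $h'$. The right side is divided by $q^j$. The left side, when positive, is the integral of $q^{\lfloor v\rfloor}$ over an interval that moves left by $\theta j\le j$. It is therefore divided by at most $q^j$. So the inequality for the shifted pair implies the original one, and we may assume $h\in[0,1]$.

For $h=0$ and integer $h'$, the inequality follows from the definition of $R$, the case $h'=1$ being trivial. By shifting, it also holds for $h=1$ and integer $h'\ge2$. These points include the vertices of every polygon

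$$
\{0\le h\le1,\ \ m\le h'\le m+1,\ \ h'\ge h+1\},\qquad m=1,2,\dots
$$

On each polygon, the left side is convex and the right side is affine. ∎

**Theorem 2 (Exact Recovery Fraction).**

1. *For every fleet and every $\lambda\ge\ell$, we have $\mathbb EJ(\pi^U)\ge\gamma Q(\lambda)$.*
2. *$\Gamma_{\rm op}=\gamma$. Thus order-preserving tariffs cannot guarantee more, even with full knowledge of the fleet.*
3. *$\gamma\ge1/(1+k)$. In particular, $\gamma\ge1/(2-\eta)$ if $p_0\le\ell$. If $\tau\rho=1$, then $\gamma=1/(2-\eta)$ for every floor.*

*Proof:* Let $\pi$ be order-preserving, and choose a ranking that sorts both $\lambda$ and $\pi$. It also sorts every $\pi^\epsilon$. Put

$$
g_{ij}=\lambda_{t_j}-T(\lambda_{t_i}),\qquad D_{ij}=\pi_{t_j}-T(\pi_{t_i}).
$$

Lemma 1 gives $Q(\pi^\epsilon)=\sum\nu_{ij}\big((1-\epsilon)D_{ij}+\epsilon g_{ij}\big)^+$. For small $\epsilon$, this also equals $(1-\epsilon)Q(\pi)+\epsilon W(\pi)$. Comparing the two expressions yields

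$$
J(\pi)=\sum_{i<j}\nu_{ij}\Big(g_{ij}\mathbb 1[D_{ij}>0]+g_{ij}^+\mathbb 1[D_{ij}=0]-(1-\eta)D_{ij}^+\Big), \tag{12}
$$

whereas $Q(\lambda)=\sum\nu_{ij}g_{ij}^+$.

*Part 1.* One ranking serves for all realizations of $\pi^U$. Consider a pair of hours with heights $h\le h'$, and let $e=\lfloor\gamma h+U\rfloor$ and $e'=\lfloor\gamma h'+U\rfloor$. By (9),

$$
g=\sigma\big(\Phi(h')-\Phi(h+1)\big),\qquad D=\sigma_0\big(\Phi(e')-\Phi(e+1)\big).
$$

Suppose $\gamma(h'-h)\le1$. Then $D=0$ with probability $\gamma(h'-h)$, and $D<0$ otherwise. The expected term in (12) is $\gamma(h'-h)g^+$. This is at least $\gamma g^+$, because $g>0$ requires $h'-h>1$.

Suppose $\gamma(h'-h)>1$. Then $g>0$, and $D\ge0$ always. By (9) and Lemma 2,

$$
\mathbb ED=\sigma_0\big(\Phi(\gamma h')-\Phi(\gamma h+1)\big)\le\frac{\sigma_0}{\sigma}R(\gamma)g .
$$

The expected term is therefore at least $(1-kR(\gamma))g=\gamma g$. Summing over pairs proves part 1.

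*Part 2.* Part 1 gives $\Gamma_{\rm op}\ge\gamma$. If $k=0$, then $\gamma=1$ and there is nothing more to prove. Let $k>0$, and fix an integer $m$ with $\gamma m>1$. Let $\omega>0$ be $k$ times the right derivative of $\Psi$ at $\gamma m$.

For a large integer $n$, put $\delta=\omega\sigma/n$. Define price levels $\beta_0<\alpha_1<\beta_1<\dots<\alpha_m<\beta_m<\alpha_{m+1}$ by

$$
\beta_0=\ell,\qquad \alpha_j=\beta_{j-1}+\delta,\qquad \beta_j=T(\alpha_j)+\delta .
$$

Block $j$ consists of $n$ repetitions of the two-hour pattern $(\alpha_j,\beta_j)$. The wholesale price runs through blocks $m,m-1,\dots,1$ and ends with the two hours $(\beta_0,\alpha_{m+1})$. There is one battery, with $B_0=0$ and $\rho C=u=d=1$.

For two levels $v<v'$, the flow $F(\{t:\lambda_t\le v\},\{t:\lambda_t\ge v'\})$ counts the upcrossings of $[v,v']$. It equals $n+1$ if $(v,v')=(\alpha_j,\beta_j)$ for some $j$, and $1$ otherwise. By (8), for any ranking that sorts $\lambda$, the total weight between two distinct levels is therefore

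- $n$ for each pair $(\alpha_j,\beta_j)$;
- $1$ for the pair $(\beta_0,\alpha_{m+1})$;
- $0$ for all other pairs.

Pairs within one level have $g<0$ and contribute nothing positive to (12). Hence, as $n\to\infty$,

$$
Q(\lambda)/\sigma=\omega m+\Psi(m)+o(1).
$$

Take any order-preserving $\pi\ge p_0$. Call block $j$ *active* if $\pi_t\ge T(\pi_s)$ for some hour $s$ at level $\alpha_j$ and some hour $t$ at level $\beta_j$. The pairs $(\alpha_j,\beta_j)$ contribute at most $n\delta=\omega\sigma$ to (12) if the block is active, and zero otherwise.

Suppose $i$ blocks are active, and let $p$ be the retail price at level $\beta_0$. Order preservation forces the retail price at level $\alpha_{m+1}$ to be at least $T^i(p)$. By (9), this extreme pair has $D^+\ge(T(p)-p)\Psi(i)\ge\sigma_0\Psi(i)$. Thus, uniformly in $\pi$,

$$
J(\pi)/\sigma\le\omega i-k\Psi(i)+\Psi(m)+o(1)
\le\omega\gamma m-k\Psi(\gamma m)+\Psi(m)+o(1).
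$$

The last step uses the convexity of $\Psi$ and the choice of $\omega$. It follows that

$$
\Gamma_{\rm op}\le\frac{\gamma\,\omega m+\Psi(m)-k\Psi(\gamma m)}{\omega m+\Psi(m)}
\le\max\Big\{\gamma,\ 1-k\frac{\Psi(\gamma m)}{\Psi(m)}\Big\}.
$$

Integers with $\gamma m\le1$ contribute zero to $R(\gamma)$. Taking the infimum over $m$ therefore gives $\Gamma_{\rm op}\le\max\{\gamma,1-kR(\gamma)\}=\gamma$.

*Part 3.* Insert $R(\gamma)\le\gamma$ in (10). If $p_0\le\ell$, then $\sigma_0\le\sigma$. If $q=1$, then $\sigma_0=\sigma=c$ and $R(\gamma)=\gamma$. ∎

Without conversion losses, the best average slope of the staircase is $1/(2-\eta)$. This is exactly the coefficient of $\lambda$ in the no-storage price (1). As an example with losses, take $\tau=\rho=0.95$, no cycling costs, and $\eta=0$. Then (10) gives $\gamma\approx0.57$ for $p_0=\ell$ and $\gamma\approx0.37$ for $p_0=3\ell$.

Some restriction on technologies is necessary. Take $\eta=0$ and two hours with $\lambda_2-\lambda_1=1$. For $i=1,\dots,m$, take an initially empty battery with $\tau\rho=1$, cycling cost $1-2^{-i}$, and $\rho C=u=d=2^i$. The centralized gain is $m$. A retail spread that activates exactly the first $j$ batteries earns at most $2^{-j}\sum_{i\le j}2^i<2$.

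### C. Analysis of Unrestricted Tariffs

Once the order restriction is dropped, any remaining loss comes from differences between the batteries.

**Theorem 3 (Unrestricted Tariffs).**

1. *If all batteries are scaled copies of one battery, a tariff with the two levels $p_0$ and $T(p_0)$ achieves $J(\pi)=Q(\lambda)$ and leaves the owners no arbitrage profit.*
2. *For general fleets,*
$$
\max\Big\{\gamma,\frac14\Big\}\le\Gamma\le\frac{1+k}{1+2k}.
$$
3. *If $\tau\rho\le1/2$ and $k\le1$, then $\Gamma=\gamma=(1+k)/(1+2k)$. The staircase then has the best guarantee among all tariffs above the floor.*

*Proof: Part 1.* Every tariff with entries in $\{p_0,T(p_0)\}$ satisfies

$$
A(\pi;x)\le T(p_0)\sum_t(y_t-z_t)=0 .
$$

So $Q(\pi)=0$, and any schedule that charges only at $p_0$ and discharges only at $T(p_0)$ is a best response. A schedule that is optimal for $\lambda$ never does both in one hour, since $T(\lambda_t)>\lambda_t$. Price its charging hours at $p_0$ and all other hours at $T(p_0)$.

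*Part 2.* The bound $\Gamma\ge\gamma$ follows from Theorem 2. For the bound $1/4$, give each hour one of the two levels by an independent fair coin. Decompose the optimal flows for $\lambda$ into paths, and keep the paths that enter at a low hour and leave at a high hour. Each survives with probability $1/4$, and the survivors form a best response.

For the upper bound, we may assume $k>0$. Put $\delta=2kq\sigma/n$ and $\mu=T(\ell)+\delta$. Let

$$
\lambda=(\ell,\mu,\dots,\mu,T(\mu)+\delta),
$$

with $n$ middle hours. Take two initially empty batteries with $\rho C=n+1$. The first has $(u,d)=(n+1,1)$ and the second has $(u,d)=(1,n+1)$.

Paths cannot run backward in time, and only three kinds have positive wholesale value. Paths from the first hour to a middle hour, or from a middle hour to the last, are worth $\delta$ per unit. Paths from the first hour to the last are worth $g=q\sigma+(q+1)\delta$.

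The first battery delivers at most one unit per hour. Its wholesale earnings are thus at most $g$, plus $\delta$ for each middle hour that it supplies from the first hour. The second battery absorbs at most one unit per hour. It earns at most $g$, plus $\delta$ for each middle hour from which it supplies the last hour. Both bounds can be attained with all $n$ middle hours, so $Q(\lambda)=2g+2n\delta$.

A best response uses a path from $s$ to $t$ only if $\pi_t\ge T(\pi_s)$. There are two cases.

- If $\pi_N<T^2(\pi_1)$, no middle hour is counted for both batteries. Hence $J(\pi)\le Q(\lambda)-n\delta$.
- If $\pi_N\ge T^2(\pi_1)$, each owner earns at least $T^2(\pi_1)-T(\pi_1)\ge q\sigma_0$. Hence $J(\pi)\le Q(\lambda)-2(1-\eta)q\sigma_0$.

In both cases the loss is at least $2kq\sigma$. Since $Q(\lambda)\to2q\sigma(1+2k)$ as $n\to\infty$, the upper bound follows.

*Part 3.* Here $q\ge2$. We first check that $3\Psi(2m/3)\le\Psi(m)$ for all $m\ge2$. For $m=2$ this is an equality. For $m=3,4,5$ it reduces to $2\le q$, to $2+q\le q^2$, and to $2+2q\le q^3$, respectively. For $m\ge6$, we have $\Psi(2m/3)\le\Psi(m-2)\le\Psi(m)/q^2$.

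Thus $R(2/3)\le1/3$, and convexity gives $R(\theta)\le2\theta-1$ on $[2/3,1]$. The number $\theta=(1+k)/(1+2k)$ lies in this interval, so $\theta+kR(\theta)\le1$. Hence $\gamma\ge\theta$, and part 2 completes the proof. ∎

## V. Retail Profit and the Pareto Front

The staircase also applies to ordinary demand, where it departs from $\pi^*$. By (1), the expected cost of this departure is

$$
K=\Big(1-\frac\eta2\Big)\mathbb E\|\pi^U-\pi^*\|_G^2 .
$$

It does not depend on the number or the sizes of the batteries. Unlike [1], we do not cap the size of the fleet, and we keep the linear demand model at all tariffs.

**Theorem 4 (Reversal of the Profit Loss).**

1. *For every fleet, $V_{\rm ds}-V_0\ge\gamma(V_{\rm cs}-V_0)-K$. If $\tau\rho=1$, then for any $a>0$ the floor can be chosen so that*
$$
K\le\frac{(1-\eta)^2}{2(2-\eta)}\|\tilde\pi-a\mathbf 1\|_G^2+\frac{2-\eta}{8}Nc^2\|G\|,
$$
*where $\mathbf 1$ is the all-ones vector and $\|G\|$ is the spectral norm.*
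2. *Let $\pi^*>0$, and scale a fleet with $Q(\lambda)>0$ by a factor $n\ge0$. Then $V_{\rm ds}$ is convex in $n$. The sizes at which $V_{\rm ds}<V_0$ form a possibly empty interval $(0,\xi)$, and $V_{\rm ds}>V_0$ whenever $n>K/(\gamma Q(\lambda))$.*
3. *For such a fleet and all sufficiently large $n$, a single tariff gives both higher CS and higher RP than every point of the no-storage Pareto front, traced over $\eta\in[0,1]$.*

*Proof:* The first inequality follows by averaging the objective in (2) over $\pi^U$ and applying Theorem 2. If $\tau\rho=1$, choose $p_0=\gamma\ell+(1-\gamma)a$. Then $\mathbb E\pi^U=\gamma\lambda+(1-\gamma)a\mathbf 1$, while $\pi^*=\gamma\lambda+(1-\gamma)\tilde\pi$. Each $\pi_t^U$ takes at most two values, which differ by $c$, so its variance is at most $c^2/4$. Splitting $K$ into bias and variance proves part 1.

For part 2, $V_{\rm ds}$ is the supremum of the affine functions $n\mapsto\mathsf{sw}_\eta(\pi)+nJ(\pi)$. It is therefore convex. It is also finite and equals $V_0$ at $n=0$, which gives the form of the interval. Part 1 gives the threshold.

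For part 3, Theorem 2 with $\eta=0$ provides a tariff with $W(\pi)>Q(\pi)\ge0$ for the unscaled fleet. Post $(\pi+\lambda)/2$. By (3), the owners gain at least $nW(\pi)/2$, and the utility's margin on storage is at least $n(W(\pi)-Q(\pi))/2$. Both tend to infinity. The other terms of CS and RP do not depend on $n$, and the no-storage front is bounded. ∎

The reversal in part 2 can occur while storage is still well below demand, as [1] requires. Take $N=2$, $G=I$, $\eta=0$, $\lambda=(10,14)$, and $\tilde\pi=(90,102)$. Let the storage be initially empty, with $\tau\rho=1$, $c=1$, and $\rho C=u=d=n$. This instance meets the condition $Q(\tilde\pi)>3Q(\lambda)$ of [1, Thm. 4].

The best tariff with retail spread $D$ changes profit by $-(D-8)^2/2+n(4-D)\mathbb 1[D\ge1]$. Maximizing over $D$ gives

$$
V_{\rm ds}-V_0=\begin{cases}n^2/2-4n,& n\le7,\\[2pt] 3n-49/2,& n\ge7.\end{cases}
$$

Profit falls until $n=4$ and returns to its original level at $n=49/6$. Peak-hour demand at that point is $47.5$, almost six times the storage capacity.

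## VI. Conclusion

For batteries with a common technology and no self-discharge, one posted hourly price recovers a fixed fraction of the centralized storage gain. Its cost on ordinary demand does not grow with the fleet. Among order-preserving tariffs above a given floor, the best fraction is the root of (10), and a staircase of break-even steps attains it.

Several questions remain open. Outside the regime of Theorem 3(3) and the trivial case $\eta=1$, we have only bounded the guarantee for unrestricted tariffs. For a profit maximizer without conversion losses, it lies between $1/2$ and $2/3$. Our guarantees hold for every horizon, but the examples that limit them use long horizons, so more may be possible when $N=24$. Finally, a large fleet moves wholesale prices [4], an effect that this model omits.
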